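# Pseudo-Labeling without known noise rates: an optimal learning bound for Unsupervised Domain Adaptive Re-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Labeling methods for Unsupervised Domain Adaptive (UDA) Re-Identification (re-ID) train on a labeled source set and on a target set whose labels are partly wrong. The learning bound of Dubourvieux et al. describes this training. However, its learner must be given the noise rates, and its best source/target weight depends on these rates and on the domain gap. We determine what can be achieved without this knowledge. There are three contributions. (i) In the same model, we give a learner that needs neither the weight, the domain gap nor the noise rates. It replaces the rates by a number of source labels that does not depend on the VC-dimension. (ii) We show that independently pseudo-labeled triplets of images can replace the rates as well, whatever the domain gap. This holds for any number of identities, even when the rates cannot be estimated. (iii) We prove a lower bound that matches the resulting rate in all its parameters, up to a universal constant.

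## 1. Introduction

A re-ID model trained on one camera network usually loses accuracy on another. Pseudo-Labeling limits this loss by generating labels for the unannotated target images and training on them, often together with the labeled source images.

Dubourvieux et al. [1] gave a learning bound for this practice. They view re-ID as binary classification of image pairs with a class $\mathcal H$ of VC-dimension $d$. The learner receives $(1-\beta)m$ labeled source pairs and $\beta m$ target pairs, whose labels are flipped with class-conditional rates $\rho_{+1},\rho_{-1}$. It minimizes a mixture of the source risk and a noise-corrected target risk, with weight $\alpha$ on the latter. Put $\gamma=1-\rho_{+1}-\rho_{-1}$. For the 0-1 loss, their proof shows that with probability $1-\delta$ the excess target risk is at most

$$
4\sqrt{\frac{4\alpha^2}{\beta\gamma^2}+\frac{(1-\alpha)^2}{1-\beta}}\;\sqrt{\frac{2d\log(2(m+1))+2\log(8/\delta)}{m}}+(1-\alpha)\big(d_{\mathcal H\Delta\mathcal H}+2\lambda\big),\tag{1}
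$$

where $d_{\mathcal H\Delta\mathcal H}$ and $\lambda$ measure the domain gap.

The corrected risk cannot be computed without the noise rates. As [1] points out, these rates are unavailable in practice, which also prevents tuning $\alpha$. How much is lost when they are unknown? Can the source data, or the structure of re-ID, make up for them?

We answer both questions. Suppose there are $k$ source pairs, $n$ pseudo-labeled target pairs and $0\le r\le n$ pseudo-labeled target triplets. Suppose also that $(\rho_{-1}-\rho_{+1})/2$ is known only up to an error $w$. The setting of [1] is $r=0$, $w=0$. At constant confidence, the optimal excess risk has order

$$
\min\left\{1,\ \ \Delta+\sqrt{\frac dk},\ \ \frac1\gamma\sqrt{\frac dn}+\min\Big\{\frac w\gamma,\ \Delta+\frac1{\sqrt k},\ \frac1{\gamma^3\sqrt r}\Big\}\right\},
$$

where $\Delta\le d_{\mathcal H\Delta\mathcal H}+2\lambda$. This rate comes from three contributions:

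1. **A bound for pairs with unknown or partly known noise rates** (Theorem 1a). It needs no assumption beyond those of [1]. For $w=0$ it gives (1) for all $\alpha$ at once, with a constant in place of the logarithm.
2. **A bound for triplets** (Theorem 1b). If the images are drawn independently and matches are a minority of the pairs, the excess risk vanishes at the root-sample rate for any domain gap. The only noise information used is a lower bound on $\gamma$.
3. **A matching lower bound** (Theorem 2), valid for all learners. It shows that the exponent in $\gamma^{-3}$ is exact. We also show that the minority condition cannot be extended beyond $1/2$.

Sec. 2 reviews earlier work and Sec. 3 sets up the model. The upper bound is proved in Sec. 4 and the lower bound in Sec. 5. Sec. 6 interprets the result.

## 2. Related Work

### 2.1. Learning bounds with source and target data.

The bound (1) combines the weighted risk minimization of Ben-David et al. [2] with the corrected loss of Natarajan et al. [3]. For clean target labels, Hanneke and Kpotufe [4, 5] attain the better of the source-only and target-only rates without knowing the domain gap. In [5] they also characterize when two clean samples together beat both. Upper and lower bounds under a known corruption are given in [6].

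With known noise rates, a bound free of $\alpha$ can be assembled from [3, 4, 5] and sharp uniform convergence, so we do not count that case as new. Our switching rule (Lemma 4) is a variant of the validation idea of [4]. The difficulty here is that, with unknown rates, the target pairs no longer provide the risk estimates on which these methods rely.

### 2.2. Theoretical works on unknown noise rates.

Natarajan et al. [3] observed that the noise acts on the optimal decision through a single threshold. Noisy labels alone do not determine that decision in general [7]. Positive results use further structure:

- irreducibility or similar conditions on the distribution [8, 9];
- information on the class prior [10];
- a realizable problem with symmetric noise [11];
- three noisy labels of the same instance [12];
- audited points carrying both a clean and a noisy label [13].

In re-ID, a source validation set has been used to select clustering hyperparameters [14].

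Estimating edge-error probabilities from triangles goes back to Frank and Harary [15] and was developed in [16, 17]. These works aim at the parameters of a random graph, under conditions on the number or the proportions of the groups.

We take the single threshold from [3] and the use of triangles from [15]. Our goal is the excess risk over an arbitrary VC class, with no realizability and no clean target label. To our knowledge, the rate above is new both for $r=0$ with unknown rates and for $r>0$.

## 3. Notations and concepts for Pseudo-Labeling with unknown noise

### 3.1. The re-ID problem.

An input $x$ is a pair of images. Its label is $1$ for a match and $0$ otherwise. The source and target domains have pair distributions $\mathcal D_S,\mathcal D_T$ and labeling functions $f_S$ and $f=f_T$. The risks and the excess risk are

$$
\epsilon_S(h)=\Pr_{\mathcal D_S}[h\ne f_S],\qquad \epsilon_T(h)=\Pr_{\mathcal D_T}[h\neq f],\qquad \mathcal E(h)=\epsilon_T(h)-\inf_{\mathcal H}\epsilon_T .
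$$

For the "0-M" loss of [1], all risks and bounds are multiplied by $M$.

The class $\mathcal H$ has VC-dimension $d\ge1$ and satisfies the usual measurability conditions. We write $0$ for the classifier that rejects every pair, $\mathcal H_0=\mathcal H\cup\{0\}$, and $\pi=\mathbb E_{\mathcal D_T}f$. Throughout, $0<\delta\le1/16$ and $\ell=\ln(40/\delta)$.

### 3.2. Measuring the domain gap.

As in [1, 2], let $\lambda=\inf_{\mathcal H}(\epsilon_S+\epsilon_T)$ and

$$
d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}\Big|\Pr_{\mathcal D_S}[h\ne h']-\Pr_{\mathcal D_T}[h\ne h']\Big|.
$$

We use a smaller measure, a centered version of the $\mathcal Y$-discrepancy of [18].

**Definition.** The *domain gap* is $\Delta=\sup_{\mathcal H}(\epsilon_T-\epsilon_S)-\inf_{\mathcal H}(\epsilon_T-\epsilon_S)$.

**Lemma 1 (L1).** $\Delta\le d_{\mathcal H\Delta\mathcal H}+2\lambda$.

*Proof.* As in [2], the triangle inequality gives $|\epsilon_T(h)-\epsilon_S(h)|\le\epsilon_T(h')+\epsilon_S(h')+\frac12d_{\mathcal H\Delta\mathcal H}$ for all $h,h'\in\mathcal H$. Take the infimum over $h'$ and use $\Delta\le2\sup_{\mathcal H}|\epsilon_T-\epsilon_S|$. ∎

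### 3.3. Modeling the pseudo-labels.

The learner has $k\ge2$ i.i.d. labeled source pairs. Independently, it has $n\ge1$ i.i.d. target pairs $X$ with pseudo-labels $Y\in\{0,1\}$. Put

$$
a=\rho_{-1},\qquad b=1-\rho_{+1},\qquad \gamma=b-a>0,\qquad t=\frac{a+b}2=\frac{1+\rho_{-1}-\rho_{+1}}2 .
$$

The class-conditional noise model says that $\mathbb E[Y\mid X]=a+\gamma f(X)$.

The learner is given $t_0\in[0,1]$ and $w\ge0$ such that $|t-t_0|\le w$. Known rates allow $w=0$. The choice $t_0=w=1/2$ is always valid and carries no information.

Let $u(h)=\mathbb E[h(X)]$, $y(h)=\mathbb E[h(X)Y]$, $\mu=\mathbb EY$, and define the *gain* $G(h)=y(h)-t\,u(h)$. The next lemma is the threshold observation of [3].

**Lemma 2 (L2).** For every classifier $h$, $\ \epsilon_T(h)=\pi-\mathbb E[h(2f-1)]=\pi-\frac2\gamma G(h)$.

*Proof.* We have $\mathbb 1[h\ne f]=f-h(2f-1)$ and $\mathbb E[Y-t\mid X]=\frac\gamma2(2f(X)-1)$. ∎

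Write $\hat u,\hat y,\hat\mu$ for the averages over the $n$ target pairs, and $\hat G_s=\hat y-s\hat u$. These take finitely many values on $\mathcal H_0$, so the empirical optima below exist.

We use the sharp VC inequality [19, 20]. There is a universal $C_0$ such that, for any class of $\{0,1\}$-valued functions of VC-dimension at most $d$, the averages over $N$ i.i.d. points are all within $C_0\sqrt{(d+\ell)/N}$ of their means, with probability at least $1-e^{-\ell}$. Hence, with probability at least $1-3e^{-\ell}$,

$$
\sup_{\mathcal H_0}|\hat u-u|,\quad\sup_{\mathcal H_0}|\hat y-y|,\quad|\hat\mu-\mu|\ \le\ \nu:=C_0\sqrt{(d+\ell)/n}.\tag{2}
$$

### 3.4. Modeling pseudo-labeled triplets.

The following assumption is needed only for the part of the bound that uses triplets.

**Assumption (A).**

- $\mathcal D_T=P\otimes P$ for an image distribution $P$, and $f(z,z')=\mathbb 1[\iota(z)=\iota(z')]$ for an identity map $\iota$.
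- $\pi\le\frac12-\theta$ and $\gamma\ge\gamma_0$, for known $\theta\in(0,\frac12]$ and $\gamma_0>0$.
- The learner has $r\ge2$ further independent triplets $(Z_1,Z_2,Z_3)\sim P^{\otimes3}$, with pseudo-labels $Y_{12},Y_{13},Y_{23}$. Given the images, these are independent with means $a+\gamma f_{ij}$, where $f_{ij}=f(Z_i,Z_j)$.

The number of identities may be infinite. Their frequencies are unknown and are constrained only through $\pi$.

## 4. Establishing a learning bound without the noise rates.

By Lemma 2, the target pairs reveal the risk differences up to scale and up to the single number $t$. Our learner uses this in three stages:

- Stage 1 obtains the missing information from the source (Lemma 3).
- Stage 2 uses $t_0$, and changes the classifier only if this is certified to help (Lemma 4).
- Stage 3, run only under (A), does the same with the triplets (Lemmas 5 to 7).

### 4.1. Preliminary lemmas for pairs.

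**Stage 1.** Take two disjoint source subsamples of size $k'=\lfloor k/2\rfloor$. Let $\hat\epsilon_S$ be the empirical risk on the first one, and let $h_{\rm erm}$ minimize it over $\mathcal H$.

The vectors $\phi(h)=(1,\hat u(h),\hat y(h))$, $h\in\mathcal H$, form a finite set whose span has dimension $j\le3$. Choose $h_1,\dots,h_j\in\mathcal H$ whose vectors have the largest absolute determinant in this span. This is a barycentric spanner [21]. By Cramer's rule,

$$
\phi(h)=\sum_i c_i(h)\phi(h_i)\quad\text{with}\quad|c_i(h)|\le1 .
$$

Let $h_{\rm int}$ minimize the interpolated risk $\sum_ic_i(h)\hat\epsilon_S(h_i)$ over $\mathcal H$. The output $h^{(1)}$ is whichever of $h_{\rm erm}$ and $h_{\rm int}$ makes fewer errors on the second subsample.

**Lemma 3 (L3).** Let $\nu_S=\sqrt{\ell/(2k')}$. Given target pairs satisfying (2), with probability at least $1-11e^{-\ell}$,

$$
\mathcal E(h^{(1)})\le\min\Big\{\Delta+2C_0\sqrt{(d+\ell)/k'}+2\nu_S,\ \ 4\Delta+8\nu_S+32\nu/\gamma\Big\}.
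$$

*Proof.* We use three events.

- The VC inequality holds for $\hat\epsilon_S$. This fails with probability at most $e^{-\ell}$.
- $|\hat\epsilon_S(h_i)-\epsilon_S(h_i)|\le\nu_S$ for each $i$. The $h_i$ depend only on the target pairs, so by Hoeffding's inequality this fails with probability at most $6e^{-\ell}$.
- The second subsample estimates $\epsilon_S(h_{\rm erm})$ and $\epsilon_S(h_{\rm int})$ within $\nu_S$. This fails with probability at most $4e^{-\ell}$.

By the definition of $\Delta$, there is a number $c_\Delta$ with $|\epsilon_S-\epsilon_T-c_\Delta|\le\Delta/2$ on $\mathcal H$. The function $\Lambda(h)=\pi+c_\Delta-\frac2\gamma\hat G_t(h)$ is linear in $\phi(h)$. By Lemma 2 and (2), it is within $4\nu/\gamma$ of $\epsilon_T(h)+c_\Delta$. Hence

$$
|\hat\epsilon_S(h_i)-\Lambda(h_i)|\le\nu_S+\Delta/2+4\nu/\gamma .
$$

Since $\Lambda(h)=\sum_ic_i(h)\Lambda(h_i)$, every $h\in\mathcal H$ satisfies

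$$
\Big|\sum_ic_i(h)\hat\epsilon_S(h_i)-\epsilon_T(h)-c_\Delta\Big|\le3\nu_S+\tfrac32\Delta+16\nu/\gamma .
$$

Therefore $\mathcal E(h_{\rm int})\le6\nu_S+3\Delta+32\nu/\gamma$.

The third event gives $\epsilon_S(h^{(1)})\le\min\{\epsilon_S(h_{\rm erm}),\epsilon_S(h_{\rm int})\}+2\nu_S$. The first gives $\epsilon_S(h_{\rm erm})\le\inf_{\mathcal H}\epsilon_S+2C_0\sqrt{(d+\ell)/k'}$. Both claimed bounds now follow from

$$
\epsilon_T(h)-\epsilon_T(h')\le\epsilon_S(h)-\epsilon_S(h')+\Delta\qquad(h,h'\in\mathcal H).\qquad∎
$$

The next two stages share one rule. Let $\mathcal G$ be $\mathcal H$ or $\mathcal H_0$, let $h'\in\mathcal G$, and let $h^\dagger$ maximize $\hat G_s$ over $\mathcal G$. The rule $\mathrm{Switch}(h',\mathcal G,s,\eta)$ returns $h^\dagger$ if $\hat G_s(h^\dagger)-\hat G_s(h')>8\eta$, and returns $h'$ otherwise.

**Lemma 4 (L4).** Let $G^*=\sup_{\mathcal G}G$ and $\mathrm{reg}(h)=G^*-G(h)$. Suppose that

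$$
|\hat G_s(h)-G(h)|\le\eta+\tfrac12\mathrm{reg}(h)\qquad\text{for all }h\in\mathcal G.
$$

Then the returned classifier has target risk at most $\epsilon_T(h')$ and excess risk at most $40\eta/\gamma$.

*Proof.* The hypothesis reads

$$
G^*-\tfrac32\mathrm{reg}(h)-\eta\le\hat G_s(h)\le G^*-\tfrac12\mathrm{reg}(h)+\eta .
$$

Letting $\mathrm{reg}(h)\to0$ on the left gives $\hat G_s(h^\dagger)\ge G^*-\eta$. The right side then gives $\mathrm{reg}(h^\dagger)\le4\eta$. It also follows that

$$
\tfrac12\mathrm{reg}(h')-2\eta\le\hat G_s(h^\dagger)-\hat G_s(h')\le\tfrac32\mathrm{reg}(h')+2\eta .
$$

If the rule switches, then $\mathrm{reg}(h')>4\eta\ge\mathrm{reg}(h^\dagger)$. If it does not, then $\mathrm{reg}(h')\le20\eta$. Conclude with Lemma 2 and $\mathcal H\subseteq\mathcal G$. ∎

**Stage 2** returns $h^{(2)}=\mathrm{Switch}(h^{(1)},\mathcal H,t_0,2\nu+w)$.

### 4.2. Preliminary lemmas for triplets.

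In this subsection (A) and (2) hold. The threshold $t$ need not be estimable: if $\pi=0$, the data do not depend on $b$. We will estimate it only as accurately as the class $\mathcal H$ requires. Set

$$
r'=\lfloor r/2\rfloor,\qquad\tau=2\sqrt{\ell/r'},\qquad R=\frac{3\nu}{\gamma_0}+\frac{\tau}{\theta\gamma_0^3},
$$

so that $R\ge3\nu$ and $R\ge2\tau$. Define the covariance and the *strength* of a classifier by

$$
\kappa(h)=\mathbb E[hf]-\pi u(h),\qquad V(h)=\frac{\kappa(h)_+^2}{u(h)+R},\qquad V^*=\sup_{\mathcal H_0}V .
$$

Since $\gamma\kappa(h)=y(h)-\mu u(h)$, a strong classifier can be found without the rates. Let $g$ maximize

$$
\hat J(h)=\frac{(\hat y(h)-\hat\mu\hat u(h))_+}{\sqrt{\hat u(h)+R}}
$$

over $\mathcal H_0$. Put $J_0=\gamma_0\sqrt R$. Call the sample *weak* if $\hat J(g)\le100J_0$, and *strong* otherwise.

**Lemma 5 (L5).** Every $h\in\mathcal H_0$ satisfies

$$
u(h)\le\frac{V^*}{\theta^2}+R-\frac{2G(h)}{\theta\gamma}.\tag{3}
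$$

If the sample is weak, then $V^*\le201^2R$. If it is strong, then

$$
V^*\le25V(g)\qquad\text{and}\qquad\gamma^2V(g)\ge\frac{2401\,\tau}{\theta\gamma_0}.\tag{4}
$$

*Proof.* We have

$$
\frac{G(h)}\gamma=\kappa(h)-\Big(\frac12-\pi\Big)u(h)\le\sqrt{V^*(u(h)+R)}-\theta u(h)\le\frac{V^*}{2\theta}+\frac{\theta R}2-\frac{\theta u(h)}2,
$$

which is (3).

Let $J=\gamma\sqrt V=(y-\mu u)_+/\sqrt{u+R}$. By (2), the numerators of $J$ and $\hat J$ differ by at most $3\nu\le\gamma_0R$, and $(\hat u+R)/(u+R)\in[\frac23,\frac43]$. Hence $\hat J\le2(J+J_0)$ and $J\le2\hat J+J_0$.

In the weak case $\sup J\le201J_0$, so $V^*\le201^2R$. In the strong case $J(g)\ge49J_0$, and

$$
\sup J\le2\hat J(g)+J_0\le4J(g)+5J_0\le5J(g).
$$

Squaring, and using $J_0^2\ge\tau/(\theta\gamma_0)$, gives (4). ∎

Inequality (3) says that a good classifier accepts a fraction of pairs of order at most $V^*+R$. We now estimate $t$ with an error inversely proportional to $V^*$, so that the two factors cancel. The estimate rests on two consequences of transitivity:

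$$
f_{12}(f_{13}-f_{23})=0,\qquad f_{12}f_{13}(1-f_{23})=0.\tag{5}
$$

Write $g_{ij}=g(Z_i,Z_j)$ and $p(z)=\mathbb E_{Z\sim P}\,g(z,Z)$. Let $\hat p(z)$ be the average of $g(z,Z_1)$ over the first $r'$ triplets. For a new triplet, put

$$
\omega(z)=\frac1{\hat p(z)+\tau},\qquad\psi=\omega(Z_1)\,g_{12}\,g_{13}.
$$

With $g$ and $\hat p$ held fixed, define

$$
\begin{aligned}
F_1(a')&=\mathbb E\big[(g_{31}+\hat p(Z_1))(Y_{12}-a')(Y_{13}-Y_{23})\big],\\
F_2(a',b')&=\mathbb E\big[\psi\,(Y_{12}-a')(Y_{13}-a')(Y_{23}-b')\big].
\end{aligned}
$$

Let $\hat F_1,\hat F_2$ be the corresponding averages over the next $r'$ triplets. Let $(\hat a,\hat b)$ minimize $\max\{|\hat F_1|,|\hat F_2|\}$ over $[0,1]^2$, and set $\hat t=(\hat a+\hat b)/2$.

**Lemma 6 (L6).** Given a strong sample of pairs satisfying (2), with probability at least $1-21e^{-\ell}$,

$$
|\hat t-t|\le\frac{72\,\tau}{\gamma^2V(g)}.
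$$

*Proof.* Write $\kappa=\kappa(g)$, $u=u(g)$, $D=u+R$ and $V=V(g)=\kappa^2/D$. By (4), $\kappa>0$ and $\gamma^2V\ge24\tau$. Since $\kappa\le u\le D$, we also have $\kappa\ge V\ge2\tau$.

*Step 1: concentration.* The norm $\|\hat p-p\|$ in $L^2(P)$ has mean at most $1/(2\sqrt{r'})$. It changes by at most $1/r'$ when one image changes. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$,

$$
\|\hat p-p\|\le\tau.\tag{6}
$$

Fix such a $\hat p$. Then $0\le\psi\le1/\tau$. Moreover $\omega p\le1+|p-\hat p|/\tau$, so $\mathbb E\psi^2=\|\omega p\|^2\le4$.

For $a'\in[0,1]$, the integrand of $F_1$ is a convex combination of its values at $a'=0$ and $a'=1$, which lie in $[-2,2]$. By Hoeffding's inequality, each of these two averages deviates by more than $2\tau$ with probability at most $2e^{-\ell}$.

The integrand of $F_2$ is a convex combination of the eight variables $\psi(Y_{12}-i_1)(Y_{13}-i_2)(Y_{23}-i_3)$ with $i_1,i_2,i_3\in\{0,1\}$. By Bernstein's inequality, each of their averages deviates by more than $2\tau$ with probability at most

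$$
2\exp\Big(-\frac{4r'\tau^2}{8+8/3}\Big)\le2e^{-\ell}.
$$

So, outside a total probability $21e^{-\ell}$, we have $|\hat F_i-F_i|\le2\tau$ everywhere for $i=1,2$.

*Step 2: the two moments.* Put $\xi=a-a'$ and $\zeta=b-b'$. By conditional independence and (5),

$$
F_1(a')=\xi\gamma\tilde\kappa,\qquad\tilde\kappa=\mathbb E\big[(g_{31}+\hat p(Z_1))(f_{13}-f_{23})\big].
$$

Conditioning on $Z_3$ gives $\mathbb E[g_{31}f_{23}]=\mathbb E[p(Z_3)f_{23}]=\mathbb E[p(Z_1)f_{13}]$. Also $\mathbb E[g_{31}f_{13}]=\mathbb E[gf]$ and $\mathbb E[p(Z_1)f_{23}]=u\pi$. Thus $\tilde\kappa$ would equal $\kappa$ if $\hat p$ were replaced by $p$. By (6), $\tilde\kappa\ge\kappa-\tau\ge\kappa/2$.

Given the images, the three label factors of $F_2$ have means $\xi+\gamma f_{12}$, $\ \xi+\gamma f_{13}$ and $\zeta-\gamma(1-f_{23})$. Let $v(z)=\mathbb E_Z[g(z,Z)f(z,Z)]$. By (5),

$$
F_2(a',b')=\zeta Q-\gamma\,\mathbb E\big[\psi\big(\xi^2+\xi\gamma(f_{12}+f_{13})\big)(1-f_{23})\big],\qquad Q=\mathbb E_P\big[\omega\,(\xi p+\gamma v)^2\big].\tag{7}
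$$

Both moments vanish at $(a,b)$. By Step 1, both are therefore at most $4\tau$ in absolute value at $(\hat a,\hat b)$. From now on $\xi$ and $\zeta$ refer to this point. The first moment gives

$$
|\xi|\le\frac{8\tau}{\gamma\kappa}\le\frac{8\tau}{\gamma^2V}.
$$

*Step 3: solving for $\zeta$.* Let $U^2=\mathbb E_P[\omega p^2]$ and $W^2=\mathbb E_P[\omega v^2]$. From $p^2\le2\hat p^2+2(p-\hat p)^2$ and (6),

$$
U^2\le2\,\mathbb E\hat p+2\tau\le2u+4\tau\le2D.
$$

By Cauchy–Schwarz and $\mathbb Ev\ge\kappa$,

$$
W^2\ge\frac{(\mathbb Ev)^2}{\mathbb E\hat p+\tau}\ge\frac{\kappa^2}D=V.
$$

It follows that

$$
\chi:=\frac{|\xi|U}W\le\frac{8\tau}{\gamma\kappa}\cdot\frac{\sqrt2D}\kappa\le\frac{12\tau}{\gamma V}\le\frac\gamma2 .
$$

The triangle inequality in the $\omega$-weighted norm gives $Q\ge(\gamma W-|\xi|U)^2\ge\gamma^2W^2/4$. Moreover $\mathbb E\psi=U^2$ and $\mathbb E[\psi f_{12}]=\mathbb E[\psi f_{13}]=\mathbb E_P[\omega pv]\le UW$. So (7) yields

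$$
|\zeta|\,Q\le4\tau+\gamma\xi^2U^2+2\gamma^2|\xi|UW,
$$

and therefore

$$
|\zeta|\le\frac{16\tau}{\gamma^2W^2}+\frac{4\chi^2}\gamma+8\chi\le\frac{16\tau}{\gamma^2V}+10\chi\le\frac{136\tau}{\gamma^2V}.
$$

The claim follows from $|\hat t-t|\le(|\xi|+|\zeta|)/2$. ∎

**Stage 3.** Let $L=201^2/\theta^2+1$.

- If the sample is weak, return $h^{(2)}$ when $\hat u(h^{(2)})\le LR+\nu$, and return $0$ otherwise.
- If the sample is strong, return $\mathrm{Switch}(h^{(2)},\mathcal H_0,\hat t,1801\gamma_0R/\theta)$.

Call the output $h^{(3)}$.

**Lemma 7 (L7).** Assume (2) and, if the sample is strong, the conclusion of Lemma 6. Then $\epsilon_T(h^{(3)})\le\epsilon_T(h^{(2)})$ and $\mathcal E(h^{(3)})\le10^5R/\theta^2$.

*Proof.* *Weak sample.* By Lemma 5, $G(h)\ge0$ implies $u(h)\le LR$. By Lemma 2, $|\epsilon_T(h)-\pi|\le u(h)$ for every $h$, and $\epsilon_T(h)>\pi$ when $G(h)<0$. Hence $\inf_{\mathcal H}\epsilon_T\ge\pi-LR$.

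If $h^{(2)}$ is replaced, then $u(h^{(2)})>LR$, so $\epsilon_T(h^{(2)})>\pi=\epsilon_T(0)$. If it is kept, its risk is at most $\pi+LR+2\nu$. In both cases $\mathcal E(h^{(3)})\le2LR+2\nu\le10^5R/\theta^2$.

*Strong sample.* By Lemma 6 and (4),

$$
|\hat t-t|\le\frac{\theta\gamma_0}4\qquad\text{and}\qquad|\hat t-t|\,V^*\le\frac{1800\tau}{\gamma^2}.
$$

Since $0\in\mathcal H_0$ and $G(0)=0$, we have $-G(h)\le\mathrm{reg}(h)$ on $\mathcal H_0$. By (2) and (3),

$$
|\hat G_{\hat t}(h)-G(h)|\le2\nu+|\hat t-t|\,u(h)\le2\nu+\frac{1800\tau}{\theta^2\gamma^2}+\frac{\theta\gamma_0R}4+\frac{\mathrm{reg}(h)}2\le\frac{1801\gamma_0R}\theta+\frac{\mathrm{reg}(h)}2 .
$$

Lemma 4 gives both claims. ∎

### 4.3. The learning bound.

The final classifier is $\hat h=h^{(3)}\in\mathcal H_0$ under (A), and $\hat h=h^{(2)}\in\mathcal H$ otherwise. No stage uses $\Delta$, a weight $\alpha$, or the values of $\rho_{\pm1}$.

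**Theorem 1.** There is a universal constant $C$ such that the following holds with probability at least $1-\delta$.

**(a)** In the model of Sec. 3.3,

$$
\mathcal E(\hat h)\le\min\left\{\Delta+C\sqrt{\frac{d+\ell}k},\quad C\left(\frac1\gamma\sqrt{\frac{d+\ell}n}+\min\Big\{\frac w\gamma,\ \Delta+\sqrt{\frac\ell k}\Big\}\right)\right\}.
$$

**(b)** Under (A), the same classifier also satisfies

$$
\mathcal E(\hat h)\le\frac C{\theta^3}\left(\frac1{\gamma_0}\sqrt{\frac{d+\ell}n}+\frac1{\gamma_0^3}\sqrt{\frac\ell r}\right).
$$

*Proof.* The events of (2), Lemma 3 and Lemma 6 fail with total probability at most $35e^{-\ell}\le\delta$. Work outside these failures.

By (2), $|\hat G_{t_0}-G|\le2\nu+w$ on $\mathcal H$. By Lemma 4, Stage 2 does not increase the target risk, and $\mathcal E(h^{(2)})\le40(2\nu+w)/\gamma$. By Lemma 7, Stage 3 does not increase it either. So $\hat h$ satisfies this bound and both bounds of Lemma 3. Since $k'\ge k/3$, this gives (a). Part (b) follows from Lemma 7, the definition of $R$, and $r'\ge r/3$. ∎

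We can now compare with (1) directly.

**Corollary.** Let $n=\beta m$, $k=(1-\beta)m$ and $w=0$. With probability at least $1-\delta$, for all $\alpha\in[0,1]$ at once,

$$
\mathcal E(\hat h)\le\sqrt2\,C\sqrt{\frac{\alpha^2}{\beta\gamma^2}+\frac{(1-\alpha)^2}{1-\beta}}\sqrt{\frac{d+\ell}m}+(1-\alpha)\big(d_{\mathcal H\Delta\mathcal H}+2\lambda\big).
$$

Under (A) with $r\ge n\ell/(\gamma_0^4(d+\ell))$, the same holds for every $w$, with $\gamma_0$ in place of $\gamma$ and $2C/\theta^3$ in place of $C$.

*Proof.* Bound the minimum in (a) by the average of its two entries with weights $1-\alpha$ and $\alpha$. Then use $A+B\le\sqrt{2(A^2+B^2)}$ and Lemma 1. For the second claim, use (b) as the second entry. The condition on $r$ makes the second term of (b) at most the first. ∎

## 5. Optimality of the learning bound.

Fix $\Delta_0\ge0$, $w\ge0$ and $\gamma_0\in(0,\frac12]$. Let $\mathcal P$ be the set of problems in which both domains have independent images and labels given by an identity map, and

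$$
\pi\le\tfrac14,\qquad\Delta\le\Delta_0,\qquad\gamma\ge\gamma_0,\qquad|t-\tfrac12|\le w.
$$

With the convention $\sqrt{\ell/0}=\infty$, define

$$
\Phi=\min\Bigg\{1,\ \overbrace{\Delta_0+\sqrt{\frac{d+\ell}k}}^{\mathcal S},\ \overbrace{\frac1{\gamma_0}\sqrt{\frac{d+\ell}n}}^{\mathcal N}+\overbrace{\min\Big\{\frac w{\gamma_0},\ \Delta_0+\sqrt{\frac\ell k},\ \frac1{\gamma_0^3}\sqrt{\frac\ell r}\Big\}}^{\mathcal K}\Bigg\}.
$$

Theorem 1 with $t_0=1/2$ and $\theta=1/4$ gives $\mathcal E(\hat h)=O(\Phi)$ on $\mathcal P$, with probability at least $1-\delta$. For $r\le1$ the last entry of $\mathcal K$ exceeds $1$, so part (a) suffices. We now prove the converse.

### 5.1. Preliminary lemmas for the lower bound.

We use $\mathrm{KL}\le\chi^2$ and two standard testing bounds [22, Ch. 2].

- *Assouad.* Suppose the data laws are indexed by $\sigma\in\{\pm1\}^d$, and neighbors have $\mathrm{KL}\le1/2$. Then any estimator has expected Hamming error at least $d/4$ for some $\sigma$. For this $\sigma$, its error is at least $d/8$ with probability at least $1/7\ge2\delta$.
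- *Bretagnolle–Huber.* Any test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$. This is at least $2\delta$ when $\mathrm{KL}\le\ell/12$, because $\ell/12\le\frac14\ln(1/\delta)$ and $\delta\le1/16$.

It is convenient to work first with *latent problems*. An image consists of a type in $\{\star,\circ,\bullet,1,\dots,d\}$ and an independent uniform coordinate in $[0,1)$. Its identity is drawn at random given its type. A *distractor* is an image that matches no other. Images of type $\bullet$ are always distractors.

Let $B_j$ be the set of pairs with types $(\star,j)$ or $(j,\star)$, and add the pairs of types $(\circ,\circ)$ to $B_1$. For $\sigma\in\{\pm1\}^d$, let $h_\sigma$ accept exactly the pairs of types $(\star,\star)$ and the sets $B_j$ with $\sigma_j=1$. The class $\mathcal H=\{h_\sigma\}$ has VC-dimension $d$. It is used throughout this section.

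**Lemma 8 (L8).** Suppose a learner has $\Pr[\mathcal E\ge\varepsilon]\ge q$ on a latent problem. Let $\varepsilon'<\varepsilon$ and $q'<q$. Then it has $\Pr[\mathcal E>\varepsilon']>q'$ on a problem whose identities are functions of the images, and which has the same $\pi$, $\Delta$ and noise rates.

*Proof.* In each domain, write the latent identity as a function of the type and of a hidden uniform variable in $[0,1)$. A distractor takes the pair (type, hidden variable) itself as its identity.

Split $[0,1)$ into $N$ equal cells. Let $\varphi$ permute the cells uniformly at random and rotate each cell by an independent uniform amount. Replace the hidden variable of each image by the value of $\varphi$ at its visible coordinate. For each $\varphi$, the identities are now functions of the images. Since $\varphi$ preserves Lebesgue measure and $\mathcal H$ sees only types, $\pi$ and all risks on $\mathcal H$ are unchanged.

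Let $N_0$ be the number of training images plus four. Points in distinct cells are sent by $\varphi$ to independent uniform points conditioned to lie in distinct cells. So, averaged over $\varphi$, the joint law of the training data and two fresh labeled target pairs is within total variation $N_0^2/N$ of its latent version.

Let $\bar f(x)$ be the latent match probability. The new and the latent target risks of the output $\hat h$ differ by

$$
\mathbb E_X\big[(1-2\hat h(X))(f^\varphi(X)-\bar f(X))\big].
$$

The mean square of this difference is the expected product of the integrand at two fresh pairs. That expectation is $0$ under the latent law, so here it is at most $2N_0^2/N$. Hence $\Pr[\mathcal E>\varepsilon']\ge q-o(1)$ as $N\to\infty$, on average over $\varphi$. Choose $N$ large and a $\varphi$ attaining at least the average. ∎

For an identity distribution, let $q_j$ be the probability that $j$ independent draws all match.

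**Lemma 9 (L9).** Every $(q_2,q_3)$ with $q_2\in[0.45,0.55]$ and $q_3/q_2^{3/2}\in[22/27,1]$ is realized by two identities together with distractors.

*Proof.* Give the two identities masses $\sqrt{q_2}\cos\vartheta$ and $\sqrt{q_2}\sin\vartheta$, where $\vartheta\in[0,\frac\pi4]$ and $\varsigma=\cos\vartheta+\sin\vartheta$ ranges over $[1,4/3]$. (In this proof only, $\pi$ is the circle constant.) Their total mass is at most $\frac43\sqrt{0.55}<1$. The ratio $q_3/q_2^{3/2}=\varsigma(3-\varsigma^2)/2$ takes every value from $1$ to $22/27$. ∎

### 5.2. A matching lower bound.

**Theorem 2.** There is a universal $c>0$ with the following property. Let $d\ge1$, $k\ge2$, $n\ge1$ and $0\le r\le n$, and let $\mathcal H$ be the class above. For every learner there is a problem in $\mathcal P$ on which

$$
\Pr[\mathcal E(\hat h)>c\,\Phi]>\delta .
$$

The learner may be randomized, may output classifiers outside $\mathcal H$, and may know $\Delta_0$, $\gamma_0$ and $w$.

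*Proof.* Let $\Phi_1=\min\{1,\mathcal S,\mathcal N\}$ and $\Phi_2=\min\{1,\mathcal K\}$, so that $\Phi\le\Phi_1+\Phi_2$. By Lemma 8, it suffices to find for each $i$ a latent problem that obeys the constraints of $\mathcal P$ and on which $\mathcal E$ is at least a constant times $\Phi_i$ with probability at least $2\delta$. Below,

$$
\varepsilon=c_i\Phi_i,\qquad\varepsilon_S=(\varepsilon-\Delta_0)_+,
$$

where $c_i\le1/10$ is a small universal constant.

*First construction: $\Phi_1$.* Type $\star$ has mass $1/4$, each type $j$ has mass $1/(4d)$, and type $\bullet$ has mass $1/2$. All images of type $\star$ share one identity. A target image of type $j$ has this identity with probability $(1+\sigma_j\varepsilon)/2$, and is otherwise a distractor. The source is the same with $\varepsilon_S$ in place of $\varepsilon$. Take $a=(1-\gamma_0)/2$ and $b=(1+\gamma_0)/2$.

Each $B_j$ has mass $1/(8d)$. We have $\pi\le1/4$, $t=1/2$ and $\Delta=(\varepsilon-\varepsilon_S)/8\le\Delta_0$. Two images with types in $\{1,\dots,d\}$ match with probability at most $0.55^2<1/2$, so $h_\sigma$ is the Bayes classifier. If $\hat\sigma_j$ is the majority decision of $\hat h$ on $B_j$, then

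$$
\mathcal E(\hat h)\ge\frac\varepsilon{16d}\,\#\{j:\hat\sigma_j\ne\sigma_j\}.
$$

Now flip one sign $\sigma_j$. A target pair or triplet contains type $j$ with probability at most $3/(4d)$, and is unaffected otherwise. Given the types, the law of its identities moves by at most $3\varepsilon$ in total variation. Given the identities, each pattern of pseudo-labels has probability at least $4^{-3}$, and this probability varies by at most $3\gamma_0$ with the identities. So each pattern probability moves by at most $9\gamma_0\varepsilon$, and the observation contributes $O(\gamma_0^2\varepsilon^2/d)$ to the KL divergence.

A source pair contributes $O(\varepsilon_S^2/d)$, by data processing from its two identities. Since $r\le n$ and $\varepsilon_S\le c_1\sqrt{(d+\ell)/k}$, neighbors satisfy

$$
\mathrm{KL}\le C_1\frac{n\gamma_0^2\varepsilon^2+k\varepsilon_S^2}d\le2C_1c_1^2\,\frac{d+\ell}d
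$$

for a universal $C_1$. The same argument, without the factor $1/d$, bounds the divergence between $\sigma=\mathbf 1$ and $\sigma=-\mathbf 1$.

Choose $c_1$ with $4C_1c_1^2\le1/12$. If $d\ge\ell$, apply Assouad's bound. If $d<\ell$, apply the Bretagnolle–Huber bound to the majority sign of $\hat\sigma$. In both cases, for some $\sigma$, we get $\mathcal E\ge\varepsilon/128$ with probability at least $2\delta$.

*Second construction: $\Phi_2$.* Types $\circ$ and $\bullet$ have mass $1/2$ each. There are two problems, indexed by $s=1\pm\varepsilon$. The identities of type $\circ$ have

$$
q_2=s/2,\qquad q_3=0.32\,s^2 .
$$

Lemma 9 allows this, since $q_3/q_2^{3/2}\in[0.85,0.95]$. With $\bar\gamma=1.1\gamma_0$, take

$$
a=(1-\bar\gamma)/2,\qquad\gamma=\bar\gamma/s .
$$

The source uses $s=1\pm\varepsilon_S$, with the same sign.

Then $\gamma\ge\gamma_0$, $\ a,b\in[\frac17,\frac67]$, $\ |t-\frac12|\le\gamma_0\varepsilon\le w$, $\ \pi=s/8\le\frac14$, and $\Delta=(\varepsilon-\varepsilon_S)/4\le\Delta_0$. The Bayes classifier agrees almost surely with a member of $\mathcal H$, and it accepts $(\circ,\circ)$ exactly when $s>1$. A wrong majority decision on these pairs costs at least $\varepsilon/8$.

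Given the types, the law of the pseudo-labels is determined by the moments

$$
\mathbb E\prod_{ij\in I}(Y_{ij}-a)=\gamma^{|I|}\,\mathbb E\prod_{ij\in I}f_{ij},
$$

where $I$ ranges over the nonempty sets of observed pairs. Such a moment is zero if $I$ involves an image of type $\bullet$. Otherwise, for $|I|=1,2,3$, it equals

$$
\gamma q_2=\bar\gamma/2,\qquad\gamma^2q_3=0.32\,\bar\gamma^2,\qquad\gamma^3q_3=0.32\,\bar\gamma^3/s .
$$

Only the third depends on $s$. In particular, the target pairs have the same law in both problems.

The indicator of a triplet pattern is a multilinear polynomial in the variables $Y_{ij}-a$, with top coefficient $\pm1$. So each pattern probability differs between the two problems by at most $\gamma_0^3\varepsilon$, and it is at least $7^{-3}$. A source label is either $0$ in both problems, or Bernoulli with mean $(1\pm\varepsilon_S)/2$. Hence, for a universal $C_2$,

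$$
\mathrm{KL}\le C_2\big(r\gamma_0^6\varepsilon^2+k\varepsilon_S^2\big)\le2C_2c_2^2\,\ell .
$$

For small $c_2$ this is at most $\ell/12$. The Bretagnolle–Huber bound then gives $\mathcal E\ge\varepsilon/8$ with probability at least $2\delta$ on one of the two problems. ∎

### 5.3. The condition on the proportion of matches.

Assumption (A) allows any bound on $\pi$ below $1/2$. No bound above $1/2$ would suffice.

**Proposition.** For each $\pi_0>1/2$ there is $c'>0$ with the following property. For all $k,n,r$ and every learner, some problem with independent images, identity labels, $\pi\le\pi_0$ and $\gamma\ge1/2$ has $\Pr[\mathcal E(\hat h)>c']>1/3$.

*Proof.* Fix any source, and let all target images have type $\circ$, so that $\pi=q_2$. The law of the pseudo-labels is determined by their mean $a+\gamma q_2$ and by their mixed centered moments

$$
m_2=\gamma^2(q_3-q_2^2),\qquad m_3=\gamma^3(q_3-3q_2q_3+2q_2^3).
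$$

The ratio $m_3/m_2^{3/2}$ does not involve $\gamma$. At $q_2=1/2$ it equals $(\frac14-\frac{q_3}2)/(q_3-\frac14)^{3/2}$, which is strictly decreasing near $q_3=0.32$.

By continuity and the intermediate value theorem, for small $\varepsilon\le\pi_0-\frac12$ there are values $q_3^\pm$ near $0.32$ that give the same ratio at $q_2=\frac12\pm\varepsilon$. Lemma 9 realizes both. Choose $\gamma^\pm$ near $0.6$ to equalize $m_2$, and $a^\pm$ to make both means $1/2$.

The two latent problems then have the same data law and opposite Bayes decisions. On one of them, $\mathcal E\ge\varepsilon$ with probability at least $1/2$. Apply Lemma 8. ∎

## 6. Interpretation of the bound and consequences for practice.

### 6.1. Source term: $\mathcal S$.

This term is the cost of learning the whole classifier from the source. It enters through a minimum that the learner attains without knowing $\Delta$. An unrelated source therefore does not worsen the other guarantees.

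### 6.2. Noise term: $\mathcal N$.

This term is the cost of learning from pseudo-labels when $t$ is known. On the pseudo-label side of the bound, it is the only term that depends on the model complexity $d$.

### 6.3. Calibration term: $\mathcal K$.

This term is the price of not knowing the noise rates, and it has no counterpart in (1). It depends neither on $d$ nor on $n$, so more pseudo-labeled pairs cannot reduce it. The table lists the three ways to make it of order $\varepsilon$ at constant confidence.

| Resource | Requirement | Used in |
|---|---|---|
| Prior knowledge of $\rho_{-1}-\rho_{+1}$ | $w\lesssim\gamma\varepsilon$ | Stage 2 |
| Labeled source pairs | $\Delta\lesssim\varepsilon$ and $k\gtrsim\varepsilon^{-2}$ | Stage 1 |
| Pseudo-labeled triplets | $r\gtrsim\gamma_0^{-6}\varepsilon^{-2}$ | Stage 3 |

By Theorem 2, one of these is necessary in the worst case, unless the source alone already suffices.

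**Interactions with $\mathcal S$.** Take $\Delta=0$, $r=0$, unknown rates and $k\ll d$. Either sample alone leaves a constant worst-case excess risk. Together they give $O(1/\sqrt k)$ once $n\gtrsim dk/\gamma^2$.

**Interactions with $\mathcal N$.** About $n/(d\gamma_0^4)$ triplets recover the known-noise rate. For a rich model and moderate noise, this is a small fraction of the target data.

### 6.4. Good practices and their scope.

Within the model, the analysis supports three practices:

- **Source-guided Calibration:** when the source is too small to train the model, use it to resolve the threshold left open by the pseudo-labels.
- **Triplet Calibration:** when the domains are far apart, label all three pairs of some triplets and keep the violations of transitivity, since they carry the information about the noise.
- **Certified Switching:** replace a fixed mixing weight by a test that changes the classifier only when the target data show a gain.

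The result has limits. Like (1), it assumes class-conditional noise. The triplet part also needs independent errors within a triplet, which labels read from a single clustering do not provide. The learner calls empirical optimization over $\mathcal H$ and its constants are large, so the guarantees are statistical only. Optimality is in the worst case over classes of VC-dimension $d$ and over $\mathcal P$. Further assumptions, such as a small best-in-class risk, can allow faster rates.

## 7. Conclusion

We have determined the optimal excess risk of Source-guided Pseudo-Labeling when the noise rates are known only partly or not at all. Their absence adds one dimension-free term, which can be reduced by prior knowledge, by labels from a nearby source, or by pseudo-labeled triplets. A single learner attains the best of these options, and no learner does better in the worst case by more than a constant factor. Extending the triplet analysis to the dependent errors produced by clustering remains open.
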